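# On the Local Reduction of Stable MPECs to Unconstrained Problems in Abs-Normal Form

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every unconstrained problem in abs-normal form has a counterpart Mathematical Program with Equilibrium Constraints (MPEC). We study the reverse passage and prove two elimination theorems.

First, minimize a function in abs-normal form over some of its variables. If the minima are uniformly weakly sharp and the optimal value is continuous, then finitely many smooth maps supply a minimizer for every parameter, and the optimal value has an abs-normal form. It follows that the maps in abs-normal form are exactly those determined by MPEC constraints with a uniform error bound, and that a Lipschitz inverse of such a map is again in abs-normal form.

Second, consider the KKT points of a variational inequality, or the M- or C-stationary points of an MPEC, under canonical perturbations. A single-valued solution map is Lipschitz if and only if it is piecewise smooth, and if and only if it has an abs-normal form. No constraint qualification is assumed for this equivalence.

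All results are local and hold for finitely differentiable, smooth and analytic data.

**Keywords:** Non-smooth optimization, abs-normal form, MPECs, error bounds, weak sharp minima, implicit functions, Lipschitz stability

**AMS Subject Classification:** 90C31, 90C33, 49J52

## 1 Introduction

Hegerhorst-Schultchen, Kirches and Steinbach [7] showed that minimizing a function in Griewank's abs-normal form [4, 6] is a special MPEC. Its complementarity variables can be computed one after another, and it always satisfies Abadie's constraint qualification, MPEC-ACQ. In the other direction, they represent a general MPEC by a *constrained* abs-normal problem; see also [8]. This leaves the question of which MPECs belong, after elimination of variables, to the unconstrained class. Equilibrium and bilevel models are rarely triangular. They often have redundant constraints and non-unique multipliers, and their lower-level solutions need not be unique either.

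For piecewise linear maps, an abs-normal form is always available through the max-min representation [5, 17]. For nonlinear problems, classical sensitivity theory gives piecewise smooth solution maps under hypotheses such as the following.

- The system is strongly regular [16]. For KKT systems this requires linearly independent active gradients.
- The system is square, piecewise smooth and coherently oriented, with an invertible first order approximation [10, 15].
- The Mangasarian–Fromovitz and constant rank qualifications hold, together with a second order or orientation condition [12, 14].

Klatte and Kummer [9] characterized Lipschitz stability of stationary points without a constant rank assumption. Piecewise smoothness does not by itself supply a formula in smooth functions and absolute values. In the polynomial setting such a formula may fail to exist, by the counterexample of Lai, Lim and Ren [11] to the Pierce–Birkhoff conjecture.

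We show that metric stability alone yields both piecewise smoothness and an abs-normal form.

**Notation.** Throughout, $r\in\{1,2,\dots,\infty,\omega\}$, where $\mathcal C^\omega$ means real analytic. We write $\|\cdot\|$ for the Euclidean norm and $[t]^\pm:=\max(\pm t,0)$. Absolute values and minima of vectors are taken componentwise. The letter $C$ denotes a constant that may change from line to line. A continuous map is $\mathcal{PC}^r$ near a point if there are finitely many $\mathcal C^r$ maps such that, at every nearby point, it agrees with one of them.

**Definition 1** (Abs-Normal Form of Class $\mathcal C^r$)**.** A scalar- or vector-valued map $\phi$ belongs to $\mathcal C^r_{\rm abs}(\hat x)$ if, for $x$ near $\hat x$,
$$\phi(x)=f(x,|z|),\qquad z_i=F_i(x,|z_1|,\dots,|z_{i-1}|),\quad i=1,\dots,s, \tag{1}$$
where $f$ and $F$ are $\mathcal C^r$ on a neighborhood of $(\hat x,|z(\hat x)|)$.

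These maps are locally Lipschitz and $\mathcal{PC}^r$. Concatenating switching variables shows that the class is closed under composition, sums, and finite minima and maxima.

**Contributions.** Theorem 7 shows that the class (1) is closed under partial minimization with uniformly weakly sharp minima. The minimizers may form a continuum, and no kink qualification is imposed. Theorem 8 then identifies the constraint qualification that describes unconstrained abs-normal problems among MPECs: a uniform error bound. We obtain implicit and inverse function theorems for abs-normal forms in Corollary 9 and a reduction of sharp bilevel programs in Corollary 10.

Theorem 13 treats stationarity systems, with no assumption on their multipliers. If the primal solution map has the Aubin property under canonical perturbations, then it consists of pieces of finitely many smooth branches, and the optimistic and pessimistic reduced objectives have abs-normal forms. Corollary 14 gives the equivalence of Lipschitz continuity, piecewise smoothness and abs-normality for single-valued solution maps. To our knowledge, even piecewise smoothness is new under the hypotheses of Theorems 7 and 13.

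**Structure.** Section 2 collects prerequisites. Section 3 proves the first elimination theorem and its consequences, and Section 4 proves the second. We conclude in Section 5. The appendix shows that three natural weakenings of our hypotheses are insufficient, among them MPEC-ACQ.

## 2 Some Prerequisites about Parametric MPECs

We split the variables into a part $x\in\mathbb R^n$ to be kept and a part $w\in\mathbb R^m$ to be eliminated.

**Definition 2** (Parametric MPEC)**.** With $w=(y,u,v)$ and data of class $\mathcal C^r$, a *parametric MPEC* is a problem
$$
\begin{aligned}
\min_w\quad&\varphi(x,w)&&\text{(2a)}\\
\text{s.t.}\quad&c_{\mathcal E}(x,w)=0,\quad c_{\mathcal I}(x,w)\ge0,&&\text{(2b)}\\
&0\le u\perp v\ge0.&&\text{(2c)}
\end{aligned}
$$
Its *residual* is
$$\rho(x,w):=\|c_{\mathcal E}(x,w)\|_1+\|[c_{\mathcal I}(x,w)]^-\|_1+\|\min(u,v)\|_1 .$$

The residual has an abs-normal form of class $\mathcal C^r$. The *counterpart MPEC* of (1), introduced in [7], has variables $w=(u,v)$, objective $f(x,u+v)$, and constraints (2c) and $u-v-F(x,u+v)=0$.

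**Definition 3** (Uniform Error Bound)**.** Let $\rho\in\mathcal C^r_{\rm abs}(\hat x,\hat w)$ be nonnegative with $\rho(\hat x,\hat w)=0$. For a small closed ball $W$ centered at $\hat w$, put
$$\mathcal F(x):=\{w\in W:\rho(x,w)=0\}.$$
A *uniform error bound* holds at $(\hat x,\hat w)$ if there is $\kappa>0$ such that
$$\operatorname{dist}(w,\mathcal F(x))\le\kappa\,\rho(x,w)\qquad\text{for all }(x,w)\text{ near }(\hat x,\hat w). \tag{3}$$
For an MPEC, $\rho$ is its residual.

This property is also called Robinson stability [3]. It does not depend on the radius of $W$, and it implies that $\mathcal F(x)$ is nonempty for $x$ near $\hat x$.

**Lemma 4** (Two Sources of a Uniform Error Bound)**.** *Property (3) holds in each of the following cases.*

*(a) The MPEC is the counterpart of an abs-normal form.*

*(b) Near $(\hat x,\hat w)$, the set $\rho^{-1}(0)$ is the graph of a Lipschitz map $\bar w$ defined near $\hat x$, and the ordinary error bound $\operatorname{dist}((x,w),\rho^{-1}(0))\le C\rho(x,w)$ holds.*

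*Proof.* (a) Put $\zeta:=u-v$ and $\nu:=\min(u,v)$. Then $u=[\zeta]^++\nu$, $v=[\zeta]^-+\nu$ and $u+v=|\zeta|+2\nu$. Triangularity gives
$$|\zeta_i-z_i(x)|\le|\zeta_i-F_i(x,u+v)|+C\sum_{j<i}\big(|\zeta_j-z_j(x)|+2|\nu_j|\big).$$
By induction, $\|\zeta-z(x)\|\le C\rho$. Hence $(u,v)$ is within $C\rho$ of the feasible point $([z(x)]^+,[z(x)]^-)$.

(b) Let $(x',\bar w(x'))$ be a point of $\rho^{-1}(0)$ nearest to $(x,w)$. Then
$$\|w-\bar w(x)\|\le\|w-\bar w(x')\|+C\|x-x'\|\le C\rho(x,w).\qquad\square$$

For an abs-normal form (1), let $\alpha:=\{i:z_i(\hat x)=0\}$ be the active set. A signature $\sigma\in\{-1,1\}^s$ is *compatible* if $\sigma_i=\operatorname{sign}z_i(\hat x)$ for $i\notin\alpha$. With $\Sigma:=\operatorname{diag}(\sigma)$, the equations
$$z^\sigma=F(x,\Sigma z^\sigma),\qquad\phi^\sigma=f(x,\Sigma z^\sigma)$$
define $\mathcal C^r$ maps $z^\sigma$ and $\phi^\sigma$ near $\hat x$. Every nearby $x$ has a compatible signature with $\Sigma z^\sigma(x)\ge0$.

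**Lemma 5** (Error of a Branch)**.** *For every compatible $\sigma$ and all $x$ near $\hat x$,*
$$\|\phi(x)-\phi^\sigma(x)\|\le C\sum_{i\in\alpha}[\sigma_iz_i^\sigma(x)]^-.$$

*Proof.* Put $e_i:=\big||z_i|-\sigma_iz_i^\sigma\big|$. Then
$$e_i\le|z_i-z_i^\sigma|+2[\sigma_iz_i^\sigma]^-\le C\sum_{j<i}e_j+2[\sigma_iz_i^\sigma]^-.$$
The last term vanishes near $\hat x$ if $i\notin\alpha$. Induction and Lipschitz continuity of $f$ give the claim. $\square$

Lemma 5 needs no regularity of the set $\{\Sigma z^\sigma\ge0\}$. This is what allows us to dispense with kink qualifications.

## 3 Sharp Minimization Preserves the Abs-Normal Form

Weak sharp minima were studied by Burke and Ferris [1], and their uniform parametric version was used for bilevel programs by Ye and Zhu [19]. We use the following local form.

**Definition 6** (Uniformly Weakly Sharp Minima)**.** Let $\psi$ be defined near $(\hat x,\hat w)$. Let $\vartheta$ be a real function that is continuous at $\hat x$, and let $S(x)\subset\mathbb R^m$ be closed sets with $\hat w\in S(\hat x)$. We say that $\psi$ has *uniformly weakly sharp minima* $S$ with value $\vartheta$ if there is $\gamma>0$ such that, for all $(x,w)$ near $(\hat x,\hat w)$,
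$$\psi(x,w)\ge\vartheta(x)+\gamma\operatorname{dist}(w,S(x)),\qquad\text{with equality if }w\in S(x). \tag{4}$$

A solvable linear program over a pointed polyhedron has an optimal vertex. The next theorem is a nonlinear analog in which the vertices are smooth functions of the parameter.

**Theorem 7** (Elimination of Sharp Minima)**.** *Let $\psi\in\mathcal C^r_{\rm abs}(\hat x,\hat w)$ have uniformly weakly sharp minima $S$ with value $\vartheta$. Then there are $\mathcal C^r$ maps $w^1,\dots,w^N$ with $w^j(\hat x)=\hat w$ such that, for every $x$ near $\hat x$, at least one point $w^j(x)$ lies in $S(x)$. Consequently,*
$$\vartheta(x)=\min_{1\le j\le N}\psi(x,w^j(x)) \tag{5}$$
*near $\hat x$, and $\vartheta\in\mathcal C^r_{\rm abs}(\hat x)$.*

*Proof.* *Step 1: The candidates.* Fix an abs-normal form of $\psi$, with active set $\alpha$ at $(\hat x,\hat w)$. Let $\mathcal H$ be the finite family consisting of

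- the functions $\pm z_i^\sigma(x,w)$, for $i\in\alpha$ and compatible $\sigma$, and
- the functions $\pm(w_i-\hat w_i)$, for $i=1,\dots,m$.

All of them are $\mathcal C^r$ and vanish at $(\hat x,\hat w)$.

A *basis* $\beta$ is an $m$-tuple $h_\beta$ of members of $\mathcal H$ such that $\partial_wh_\beta(\hat x,\hat w)$ is nonsingular. The coordinate functions form a basis. For each basis, the implicit function theorem gives a $\mathcal C^r$ map $w^\beta$ with $w^\beta(\hat x)=\hat w$ and $h_\beta(x,w^\beta(x))=0$. Moreover,
$$\|w-w^\beta(x)\|\le C\|h_\beta(x,w)\|\qquad\text{near }(\hat x,\hat w). \tag{6}$$

Define
$$\delta(x):=\min_\beta\operatorname{dist}(w^\beta(x),S(x)).$$
By (4) and continuity of $\vartheta$ at $\hat x$, we have $\delta(x)\to0$ as $x\to\hat x$. We claim that $\delta$ vanishes near $\hat x$.

*Step 2: A limiting polyhedron.* Suppose instead that $x_k\to\hat x$ and $\delta_k:=\delta(x_k)>0$. After passing to a subsequence, there are a fixed basis $\beta$ and points $w_k\in S(x_k)$ with
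$$\|w_k-w^\beta(x_k)\|=\delta_k.$$
Then $w_k\to\hat w$. We may also assume that one compatible signature satisfies $\Sigma z^\sigma(x_k,w_k)\ge0$ for all $k$. Changing signs in $h_\beta$ does not change $w^\beta$, so along a further subsequence we may assume $h_\beta(x_k,w_k)\ge0$.

List the functions $\sigma_iz_i^\sigma$, $i\in\alpha$, and the components of $h_\beta$ as $h_1,\dots,h_q$. Passing to a subsequence once more, define
$$a_j:=\nabla_wh_j(\hat x,\hat w),\qquad b_j:=\lim_{k\to\infty}\frac{h_j(x_k,w_k)}{\delta_k}\in[0,\infty].$$
For the components of $h_\beta$ the limit is finite, because they are Lipschitz and vanish at $(x_k,w^\beta(x_k))$. Their gradients $a_j$ span $\mathbb R^m$. Therefore the polyhedron
$$P:=\{d\in\mathbb R^m:\ b_j+a_j^Td\ge0\text{ for all }j\text{ with }b_j<\infty\}$$
contains no line. It contains $0$.

For each fixed $d$, continuous differentiability gives
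$$h_j(x_k,w_k+\delta_kd)=h_j(x_k,w_k)+\delta_ka_j^Td+o(\delta_k). \tag{7}$$
If $d\in P$, the negative part of (7) is $o(\delta_k)$ for every $j$, including those with $b_j=\infty$.

*Step 3: A limiting linear program.* Put $c:=\nabla_w\psi^\sigma(\hat x,\hat w)$. By Lemma 5 and (4),
$$\psi^\sigma(x_k,w_k)=\psi(x_k,w_k)=\vartheta(x_k).$$
Applying Lemma 5 at $(x_k,w_k+\delta_kd)$, we obtain
$$\psi(x_k,w_k+\delta_kd)=\vartheta(x_k)+\delta_kc^Td+o(\delta_k)\qquad\text{for every }d\in P. \tag{8}$$
Since $\psi\ge\vartheta$, it follows that $c^Td\ge0$ on $P$. The linear program $\min_{d\in P}c^Td$ thus has value zero. As $P$ contains no line, this value is attained at a vertex $d^*$.

*Step 4: A better candidate.* Choose $m$ linearly independent constraints of $P$ that are active at $d^*$. The corresponding functions $h_j$ form a basis $\beta'$. By (7), $h_{\beta'}(x_k,w_k+\delta_kd^*)=o(\delta_k)$, so (6) yields
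$$w^{\beta'}(x_k)=w_k+\delta_kd^*+o(\delta_k).$$
The definition of $\delta_k$, inequality (4), expansion (8) and Lipschitz continuity of $\psi$ now give
$$\gamma\delta_k\le\gamma\operatorname{dist}(w^{\beta'}(x_k),S(x_k))\le\psi(x_k,w^{\beta'}(x_k))-\vartheta(x_k)=o(\delta_k).$$
This contradiction proves the claim.

Since $S(x)$ is closed, it contains some $w^\beta(x)$. Formula (5) follows from (4), and its right-hand side belongs to $\mathcal C^r_{\rm abs}(\hat x)$. $\square$

A candidate $w^j(x)$ will in general be a solution only for some parameters. To select among the candidates we use exact penalization, in the manner of McShane [13] and Clarke [2].

**Theorem 8** (Abs-Normal Forms and MPECs with a Uniform Error Bound)**.**

*(a) Let $\rho$ satisfy the uniform error bound (3). Then there are finitely many $\mathcal C^r$ maps $w^j$ with $w^j(\hat x)=\hat w$ such that, for every $x$ near $\hat x$, some $w^j(x)$ lies in $\mathcal F(x)$.*

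*(b) Suppose in addition that $\eta\in\mathcal C^r_{\rm abs}(\hat x,\hat w)$ takes a single value $\phi(x)$ on $\{x\}\times\mathcal F(x)$, for each $x$ near $\hat x$. If $L$ is a local Lipschitz constant of $\eta$, then near $\hat x$ the components of $\phi$ are*
$$\phi_i(x)=\min_j\big\{\eta_i(x,w^j(x))+L\kappa\,\rho(x,w^j(x))\big\}. \tag{9}$$
*In particular, $\phi\in\mathcal C^r_{\rm abs}(\hat x)$.*

*(c) A map $\phi$ belongs to $\mathcal C^r_{\rm abs}(\hat x)$ if and only if there are $\mathcal C^r$ constraints (2b), (2c) with a uniform error bound at a feasible point $(\hat x,\hat w)$, and a $\mathcal C^r$ map $\eta$, such that $\eta(x,w)=\phi(x)$ at all nearby feasible points.*

*Proof.* For (a), apply Theorem 7 with $\psi=\rho$, $\vartheta=0$ and $S=\mathcal F$.

For (b), each $w^j(x)$ is within $\kappa\rho(x,w^j(x))$ of a point of $\mathcal F(x)$, and this point is near $\hat w$. Hence every term in (9) is at least $\phi_i(x)$. A feasible candidate gives equality.

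In (c), sufficiency follows from (b). For necessity, take the counterpart constraints of (1), put $\eta=f(x,u+v)$, and use Lemma 4(a). $\square$

Suppose, for instance, that the constraints of an MPEC satisfy (3) and determine the state variables on which its objective depends. Minimization over $(x,w)$ is then locally an unconstrained abs-normal problem in $x$. The remaining variables, such as multipliers, need not be unique. If all of $w$ is a Lipschitz function of $x$, then the ordinary error bound suffices, by Lemma 4(b).

**Corollary 9** (Implicit and Inverse Functions in Abs-Normal Form)**.**

*(a) Let $G\in\mathcal C^r_{\rm abs}(\hat x,\hat y)$ have any number of components. Suppose that $\bar y(\hat x)=\hat y$, that $G(x,\bar y(x))=0$ for $x$ near $\hat x$, and that*
$$\|y-\bar y(x)\|\le\kappa\|G(x,y)\|\qquad\text{near }(\hat x,\hat y).$$
*Then $\bar y\in\mathcal C^r_{\rm abs}(\hat x)$.*

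*(b) Let $G\in\mathcal C^r_{\rm abs}(\hat y)$ be a local homeomorphism of $\mathbb R^m$. Its local inverse belongs to $\mathcal C^r_{\rm abs}(G(\hat y))$ if and only if it is Lipschitz near $G(\hat y)$.*

*Proof.* In (a), taking $y=\hat y$ shows that $\bar y(x)\to\hat y$ as $x\to\hat x$. Apply Theorem 8(b) with $\rho=\|G\|_1$ and $\eta(x,y)=y$. In (b), necessity is clear, and sufficiency follows from (a) applied to $G(y)-x$. $\square$

No condition is placed on the branch Jacobians of the given representation of $G$.

**Corollary 10** (Bilevel Programs with a Sharp Lower Level)**.** *Let $\vartheta(x)$ and $S(x)$ be the optimal value and solution set of (2), with $\hat w\in S(\hat x)$. Assume that $\vartheta$ is continuous at $\hat x$, that (3) holds, and that for some $\gamma>0$,*
$$\varphi(x,w)\ge\vartheta(x)+\gamma\operatorname{dist}(w,S(x))$$
*at all feasible points near $(\hat x,\hat w)$. Then $\vartheta\in\mathcal C^r_{\rm abs}(\hat x)$.*

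*Moreover, let $\Theta\in\mathcal C^r_{\rm abs}(\hat x,\hat w)$, and let $K_1,K_2$ be sufficiently large. Then $(\hat x,\hat w)$ locally minimizes $\Theta$ subject to $w\in S(x)$ if and only if it is an unconstrained local minimizer of the abs-normal function*
$$\Theta+K_2(\varphi+K_1\rho-\vartheta). \tag{10}$$

*Proof.* Let $L$ be a common local Lipschitz constant of $\varphi$ and $\Theta$. Take $K_1\ge\kappa(L+\gamma)$ and put $\psi:=\varphi+K_1\rho$. For $(x,w)$ near $(\hat x,\hat w)$, choose a feasible $w'$ with $\|w-w'\|\le\kappa\rho(x,w)$. Then
$$\psi(x,w)\ge\varphi(x,w')+\gamma\|w-w'\|\ge\vartheta(x)+\gamma\operatorname{dist}(w,S(x)),$$
with equality if $w\in S(x)$. Theorem 7 gives the first assertion.

Now take $K_2\ge L/\gamma$. The function (10) equals $\Theta$ when $w\in S(x)$. At any nearby point it is at least $\Theta(x,w'')$, where $w''$ is a point of $S(x)$ nearest to $w$. Since $w''\to\hat w$ as $(x,w)\to(\hat x,\hat w)$, the second assertion follows. $\square$

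## 4 Lipschitz Stable Equilibria

Equilibrium constraints are usually stationarity conditions of a lower-level problem. Stability is then a property of the primal solution, whereas (3) would concern the multipliers as well. In this section we show that primal stability under canonical perturbations is enough.

**Definition 11** (Stationarity System)**.** A *type* $\tau$ consists of a set $J\subset\{1,\dots,q\}$ and signs $\tau_1,\dots,\tau_q\in\{-1,1\}$. It defines the orthant
$$\Gamma_\tau:=\left\{(\xi,\lambda)\in\mathbb R^q\times\mathbb R^q\ \middle|\ \begin{array}{ll}\xi_i=0,\ \tau_i\lambda_i\ge0,&i\in J,\\ \lambda_i=0,\ \tau_i\xi_i\ge0,&i\notin J\end{array}\right\}.$$
Let $\Gamma$ be the union of $\Gamma_\tau$ over a given set of types. For $y\in\mathbb R^m$, let $\Phi(x,y)\in\mathbb R^m$ and $g(x,y)\in\mathbb R^q$ be such that $\Phi$, $g$ and $\partial_yg$ are $\mathcal C^r$. The *canonically perturbed stationarity system* is
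$$\Phi(x,y)-\partial_yg(x,y)^T\lambda=a,\qquad(g(x,y)-b,\lambda)\in\Gamma. \tag{11}$$
For $p=(x,a,b)$, let $\mathcal S(p)$ be the set of all $y$ for which (11) holds with some $\lambda$.

The usual stationarity concepts are obtained by taking products of the following blocks.

- An inequality constraint contributes $\{\xi_i\ge0,\lambda_i=0\}\cup\{\xi_i=0,\lambda_i\ge0\}$.
- An equality constraint contributes $\xi_i=0$, with either sign of $\lambda_i$.
- A complementarity pair contributes, for M-stationarity,
$$\{\xi_1\ge0,\ \xi_2=0,\ \lambda_1=0\}\cup\{\xi_1=0,\ \xi_2\ge0,\ \lambda_2=0\}\cup\{\xi=0,\ \lambda\ge0\}.$$
For C-stationarity one adds $\{\xi=0,\ \lambda\le0\}$.

Thus (11) covers KKT points of NLPs and variational inequalities, as well as M- and C-stationary points of MPECs.

**Definition 12** (Aubin Property)**.** Let $\hat y\in\mathcal S(\hat p)$. The map $\mathcal S$ has the *Aubin property* at $(\hat p,\hat y)$ if there is $L>0$ with the following property. For all $p,p'$ near $\hat p$ and all $y\in\mathcal S(p)$ near $\hat y$, some $y'\in\mathcal S(p')$ satisfies $\|y'-y\|\le L\|p'-p\|$.

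**Theorem 13** (Elimination of Stable Equilibria)**.** *Let the solution map $\mathcal S$ of (11) have the Aubin property at $(\hat p,\hat y)$. Then there are a neighborhood $V$ of $\hat y$, finitely many $\mathcal C^r$ maps $y^\tau$ with $y^\tau(\hat p)=\hat y$, and nonnegative functions $\rho_\tau\in\mathcal C^r_{\rm abs}(\hat p)$ vanishing at $\hat p$, such that for $p$ near $\hat p$,*
$$\mathcal S(p)\cap V=\{y^\tau(p):\rho_\tau(p)=0\},\qquad\operatorname{dist}(y^\tau(p),\mathcal S(p)\cap V)\le C\rho_\tau(p). \tag{12}$$
*For every real-valued $\Theta\in\mathcal C^r_{\rm abs}(\hat p,\hat y)$, the functions*
$$p\mapsto\min_{y\in\mathcal S(p)\cap V}\Theta(p,y),\qquad p\mapsto\max_{y\in\mathcal S(p)\cap V}\Theta(p,y)$$
*belong to $\mathcal C^r_{\rm abs}(\hat p)$.*

*Proof.* *Step 1: Generic parameters.* We use Sard's theorem as in [18]. Fix $x$ and an index set $J$. Setting $\xi_J=0$ and $\lambda_{J^c}=0$, consider
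$$(y,\lambda_J,\xi_{J^c})\mapsto\big(\Phi(x,y)-\partial_yg(x,y)^T\lambda,\ g(x,y)-\xi\big).$$
This is a $\mathcal C^1$ map between spaces of dimension $m+q$. Its critical values form a null set. So do the images of the hyperplanes $\lambda_i=0$, $i\in J$, and $\xi_i=0$, $i\notin J$.

Call $p=(x,a,b)$ *generic* if $(a,b)$ avoids these sets for every $J$. Generic parameters are dense. At a generic parameter, every solution of type $\tau$ satisfies
$$\lambda_i\ne0\quad(i\in J),\qquad g_i(x,y)\ne b_i\quad(i\notin J). \tag{13}$$
It also solves the square system
$$\Phi(x,y)-\partial_yg_J(x,y)^T\lambda_J=a,\qquad g_J(x,y)=b_J, \tag{14}$$
whose Jacobian with respect to $(y,\lambda_J)$ is nonsingular there. We write this Jacobian as
$$K=\begin{bmatrix}H&-A^T\\A&0\end{bmatrix},\qquad A:=\partial_yg_J,\qquad H:=\partial_y\big(\Phi-\partial_yg_J^T\lambda_J\big).$$

*Step 2: A uniform bound on $K^{-1}$.* Consider such a solution with $(p,y)$ near $(\hat p,\hat y)$. Let $(y',\lambda')$ solve (11) at $p'$, where $(p',y')$ is sufficiently close to $(p,y)$. By (13), $\lambda'$ is supported in $J$. Since $A$ has full row rank, the first equation of (11) forces $\lambda'_J$ to be close to $\lambda_J$. Its entries are therefore nonzero, and so $g_J(x',y')=b'_J$. Hence $(y',\lambda'_J)$ lies on the local smooth solution branch of (14) through $(p,y,\lambda_J)$.

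The Aubin property now bounds the derivative of the primal part of this branch at $p$ by $L$. Partition
$$K^{-1}=\begin{bmatrix}Y\\ \Lambda\end{bmatrix},\qquad Y=\begin{bmatrix}Y_a&Y_b\end{bmatrix}.$$
Then $\|Y\|\le L$. From $KK^{-1}=I$ we obtain $AY_b=I$ and $HY-A^T\Lambda=[\,I\ \ 0\,]$. Multiplying the latter identity and the first equation of (14) by $Y_b^T$ gives
$$\Lambda=Y_b^T\big(HY-[\,I\ \ 0\,]\big),\qquad\lambda_J=Y_b^T(\Phi-a).$$
The second formula bounds $\lambda_J$, and hence $H$. The first then bounds $\Lambda$. Thus $\lambda_J$ and $K^{-1}$ are bounded uniformly over all solutions with generic $p$ and with $(p,y)$ near $(\hat p,\hat y)$.

*Step 3: Finitely many smooth branches.* Call a type *essential* if it occurs along a sequence of solutions with generic $p_k$ and $(p_k,y_k)\to(\hat p,\hat y)$. Along a subsequence the multipliers converge. By Step 2, the limit solves (14) at $(\hat p,\hat y)$ with a nonsingular Jacobian. The implicit function theorem gives a $\mathcal C^r$ solution $(y^\tau(p),\lambda^\tau_J(p))$ of (14) on a full neighborhood of $\hat p$. Define
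$$\rho_\tau(p):=\sum_{i\in J}[\tau_i\lambda_i^\tau(p)]^-+\sum_{i\notin J}\big[\tau_i\big(g_i(x,y^\tau(p))-b_i\big)\big]^-.$$
This function has an abs-normal form. It vanishes at $\hat p$ because $\Gamma_\tau$ is closed.

For an essential type, $\partial_yg_J(\hat x,\hat y)$ has full row rank. The multiplier in (14) is therefore determined continuously by $(p,y)$ near $(\hat p,\hat y)$. It follows that every solution of (14) with $(p,y)$ sufficiently near $(\hat p,\hat y)$ lies on the branch just constructed.

There are finitely many types. Hence there is an open neighborhood $U\times V$ of $(\hat p,\hat y)$ in which every solution with generic parameter satisfies
$$y=y^\tau(p),\qquad\rho_\tau(p)=0\qquad\text{for some essential }\tau. \tag{15}$$
We take $U\times V$ small enough for the Aubin property to apply.

Now let $p\in U$ and $y\in\mathcal S(p)\cap V$ be arbitrary. Choose generic $p_k\to p$. The Aubin property gives $y_k\in\mathcal S(p_k)$ with $y_k\to y$. Passing to a subsequence of constant type shows that (15) holds at $(p,y)$ too.

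*Step 4: The error bound.* Fix an essential type and $p$ near $\hat p$. Put $\xi:=g(x,y^\tau(p))-b$, and extend $\lambda_J^\tau(p)$ by zeros to a vector $\lambda$. Replace by zero every entry of $(\xi,\lambda)$ that has the wrong sign for $\Gamma_\tau$. The result $(\xi',\lambda')$ lies in $\Gamma_\tau$, within distance $\rho_\tau(p)$ of $(\xi,\lambda)$. Put
$$a':=a+\partial_yg(x,y^\tau(p))^T(\lambda-\lambda'),\qquad b':=b+\xi-\xi'.$$
Then $y^\tau(p)\in\mathcal S(p')$ for $p'=(x,a',b')$, and $\|p'-p\|\le C\rho_\tau(p)$. By the Aubin property, $\mathcal S(p)$ contains a point within $LC\rho_\tau(p)$ of $y^\tau(p)$. For $p$ near $\hat p$ this point lies in $V$. Together with Step 3, this proves (12).

*Step 5: The reduced objectives.* By the Aubin property and (12), $\mathcal S(p)\cap V$ is nonempty and finite for $p$ near $\hat p$. Let $M$ be the product of the constant in (12) and a local Lipschitz constant of $\Theta$. Then
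$$\min_{y\in\mathcal S(p)\cap V}\Theta(p,y)=\min_\tau\big\{\Theta(p,y^\tau(p))+M\rho_\tau(p)\big\}. \tag{16}$$
Indeed, the distance estimate in (12) shows that each term on the right is at least the left-hand side, and the set identity in (12) supplies a term with equality. The right-hand side has an abs-normal form. For the maximum, apply (16) to $-\Theta$. $\square$

**Corollary 14** (Equivalence of Lipschitz Stability and Abs-Normality)**.** *Suppose that, near $(\hat p,\hat y)$, the graph of the solution map $\mathcal S$ of (11) is the graph of a single-valued map $\bar y$ defined near $\hat p$. The following are equivalent.*

*(i) $\bar y$ is Lipschitz near $\hat p$.*

*(ii) $\bar y$ is $\mathcal{PC}^r$ near $\hat p$.*

*(iii) $\bar y\in\mathcal C^r_{\rm abs}(\hat p)$.*

*Proof.* The implications (iii) $\Rightarrow$ (ii) $\Rightarrow$ (i) are standard [17]. Condition (i) gives the Aubin property, and Theorem 13 with $\Theta(p,y)=y_i$ gives (iii). $\square$

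For KKT systems, (i) is the strong Lipschitz stability studied in [9]. The constant rank hypotheses in [12, 14] are unaffected by introducing the parameters $a$ and $b$, so those results yield (i). Their piecewise smooth solution maps therefore have abs-normal forms.

Whenever (i) holds, we may fix $(a,b)=(\hat a,\hat b)$. An MPEC that minimizes an abs-normal objective $\Theta(x,y)$ subject to (11) then becomes, locally in $(x,y)$, the unconstrained abs-normal problem
$$\min_x\ \Theta\big(x,\bar y(x,\hat a,\hat b)\big).$$

## 5 Conclusion

The triangular structure of a counterpart MPEC can be recovered from stability. Locally, the maps in abs-normal form are exactly those determined by MPEC constraints with a uniform error bound. The class is closed under uniformly weakly sharp minimization and under Lipschitz inversion. For canonically perturbed stationarity systems, a single-valued solution map has an abs-normal form exactly when it is Lipschitz.

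The representations (5), (9) and (16) are exact, but they may contain exponentially many branches, and we do not claim that they satisfy a kink qualification. Finding small representations for structured problems remains open.

## A On the role of the hypotheses

We use the following observation. On an open set where a $\mathcal{PC}^1$ map is $\mathcal C^1$, the points near which it equals one selection function are dense. Its Jacobian at every point of that set therefore equals the Jacobian of some selection function. Consequently, only finitely many limits of such Jacobians can occur at a given point. Each map below violates this condition at the origin, so none has an abs-normal form there, even of class $\mathcal C^1$.

**Example 15** (MPEC-ACQ Cannot Replace the Error Bound)**.** Consider the constraints
$$y(x_1^2+x_2^4)=x_1x_2^4,\qquad-x_2^2\le y\le x_2^2.$$
The feasible set is the graph of
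$$\bar y(x)=\frac{x_1x_2^4}{x_1^2+x_2^4},\qquad\bar y(0)=0,$$
and $|\bar y(x)|\le x_2^2/2$. Where $x_2\ne0$, only the equation is active, and its gradient is nonzero. Where $x_2=0$, the tangent cone and the linearized cone both equal $\{d_y=0\}$. Thus Abadie's qualification holds at every feasible point.

For $x_1=tx_2^2$ with $x_2\ne0$,
$$\partial_{x_1}\bar y=\frac{1-t^2}{(1+t^2)^2},\qquad\partial_{x_2}\bar y=\frac{4x_2t^3}{(1+t^2)^2}.$$
Hence $\bar y$ is locally Lipschitz, but it has a continuum of limiting gradients at $0$.

**Example 16** (Sharpness Must Be Uniform)**.** Let
$$\psi(x,w)=\max\{|x_1w|,\ |x_2(1-w)|\}.$$
For each $x$, this function is convex and piecewise linear in $w$, so its minima are weakly sharp. The optimal value is
$$\vartheta(x)=\frac{|x_1x_2|}{|x_1|+|x_2|},\qquad\vartheta(0)=0.$$
It is Lipschitz. On the positive quadrant its gradient is $(x_2^2,x_1^2)/(x_1+x_2)^2$, which has a continuum of limits at $0$.

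**Example 17** (The Constraints Must Be Perturbed)**.** Let $\bar y(a)$ be the Euclidean projection of $a\in\mathbb R^4$ onto the convex set
$$\{y:\ y_4\ge y_1^2+y_2^2,\ \ y_4\ge y_3^2\}.$$
Slater's condition holds, so $\bar y(a)$ is the unique primal solution of a KKT system (11) with $b=0$. It is Lipschitz in $a$.

At $y=(t\cos\theta,t\sin\theta,t,t^2)$ with $t>0$, both constraints are active and their gradients are independent. Choose $a$ so that this point is the projection, with both multipliers positive. Then $\bar y$ is smooth near $a$. As the multipliers and then $t$ tend to zero, $a$ tends to $0$, and the Jacobian of $\bar y$ tends to the orthogonal projector onto
$$\{(0,0,0,1),\ (\cos\theta,\sin\theta,-1,0)\}^\perp.$$
These limits form a continuum. Lipschitz continuity with respect to $a$ alone is therefore insufficient in Corollary 14.
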